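\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\aew}{\tilde f^{\mathrm{AEW}}}
\renewcommand{\hat}{\widehat}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\title{Elementary proofs for the aggregate with exponential weights\\ at low temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecu\'e and Mendelson proved three theorems on the aggregate with exponential
weights at low temperature. Its excess risk can be of order $n^{-1/2}$ for a
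dictionary of two functions. For a larger dictionary, its weights can
concentrate on a bad function with probability close to one. Under a Bernstein
condition it is optimal, with a residual term governed by the almost minimizers
of the risk. We give short proofs of all three theorems, at full strength and
with explicit constants. Both lower bounds come from one example, in which a
constant function competes with fair coins, and neither uses Gaussian
approximation. The upper bound follows from an estimate of the mean of each
weight and Jensen's inequality, and uses no empirical process theory.
\end{abstract}

\section{Introduction and main results}

This note gives new proofs of the results of Lecu\'e and Mendelson \cite{LM}
on exponential weights with random design. We begin with the setting.

Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ random variables and let $Q(Z,f)\ge0$ be the
loss of a real-valued function $f$. The \emph{risk} and the \emph{empirical
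risk} of $f$ are
\[
R(f)=\E Q(Z,f),\qquad R_n(f)=\frac1n\sum_{i=1}^nQ(Z_i,f).
\]
When $f$ depends on the sample, the expectation in $R(f)$ is over $Z$ only. The
\emph{quadratic loss} is $Q((X,Y),f)=(Y-f(X))^2$. A \emph{dictionary} is a set
$F=\{f_1,\dots,f_M\}$ of $M\ge2$ functions, always numbered so that $f_1$, the
\emph{oracle}, has the least risk. An aggregation procedure tries to produce a
function $f$ with small \emph{excess risk} $R(f)-R(f_1)$. For bounded
regression with the quadratic loss, the optimal order of the excess risk is
$(\log M)/n$, both in expectation and in probability \cite{Tsy,Aud07,LR}.

The \emph{aggregate with exponential weights} (AEW) at temperature $T>0$ is
\[
\aew=\sum_{j=1}^M\hat\theta_jf_j,\qquad
\hat\theta_j=\frac{\exp(-nR_n(f_j)/T)}{\sum_{k=1}^M\exp(-nR_n(f_k)/T)}.
\]
Keeping one term of the denominator gives, for all $j$ and $k$,
\begin{equation}\label{eq:weight}
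\hat\theta_j\le\exp\Bigl(-\frac nT\bigl(R_n(f_j)-R_n(f_k)\bigr)\Bigr).
\end{equation}

At a large enough constant temperature, the averaged version of AEW known as the
progressive mixture rule is optimal in expectation \cite{Cat04} but not in
probability \cite{Aud07}. H{\o}gsgaard, Rebeschini and Wegel \cite{HRW} recently
proved that AEW itself is optimal in expectation: for the quadratic loss on
$[0,1]$ and $T\ge4$, its expected excess risk is at most $T(\log M)/(n+1)$. For
low temperatures they rely on \cite{LM}, and we know of no later proof of the
lower bound in expectation or of the concentration result below. Dai, Rigollet
and Zhang \cite[Proposition 2.1]{DRZ} have a short proof of suboptimality in
probability in a different model, with fixed design and Gaussian noise.

Theorems \ref{thA}, \ref{thB} and \ref{thC} are the theorems with the same
letters in \cite{LM}, with explicit constants and in slightly stronger form.
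The first shows that two functions are enough to make AEW suboptimal.

\begin{main}\label{thA}
For every $n\ge400$ there are a pair $(X,Y)$ and a dictionary $F=\{f_1,f_2\}$,
with quadratic losses bounded by $1$, such that:
\begin{enumerate}
\item if $T\le1/12$, then
\[
\E R(\aew)\ge\min_{f\in F}R(f)+\frac1{200\sqrt n};
\]
\item if $T\le\sqrt n/(10\log n)$, then with probability at least $1/5$,
\[
R(\aew)\ge\min_{f\in F}R(f)+\frac1{40\sqrt n}.
\]
\end{enumerate}
\end{main}

In \cite{LM} the first part is restricted to odd $n$. With a larger dictionary,
failure becomes almost certain, and nearly all the weight goes to one bad
function.

\begin{main}\label{thB}
For every $n\ge10^4$ there are a pair $(X,Y)$ and a dictionary $F$ of
cardinality $M=\lceil\sqrt{n\log n}\,\rceil$, with quadratic losses bounded by
$1$, such that the following holds with probability at least
$1-22(\log n)^{3/2}/\sqrt n$. For every $T\le1$,
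\[
R(\aew)\ge\min_{f\in F}R(f)+\frac1{80}\sqrt{\frac{\log M}n},
\]
and some $f_j$ with excess risk greater than $\frac1{80}\sqrt{(\log M)/n}$ has
weight $\hat\theta_j\ge1-n^{-1/T}$.
\end{main}

The statement in \cite{LM} has a parameter $0<\alpha\le1/2$, on which its
constants may depend. It assumes $T\le c\alpha$ and gives probability
$1-c(\alpha)n^{\alpha-1/2}$. It follows from Theorem~\ref{thB}, because
$(\log n)^{3/2}\le\alpha^{-3/2}n^\alpha$.

The positive result requires an assumption on the excess losses
$\cL_j=Q(\cdot,f_j)-Q(\cdot,f_1)$. Write $\Delta_j=\E\cL_j(Z)=R(f_j)-R(f_1)$.

\begin{Definition}[\cite{BM}]
The excess loss class is \emph{$(1,B)$-Bernstein} if
$\E\cL_j(Z)^2\le B\Delta_j$ for all $j$.
\end{Definition}

The complexity of the dictionary at scale $r>0$ is measured in \cite{LM} by
\[
\psi(r)=\log\bigl(|\{j:\Delta_j\le r\}|+1\bigr)
+\sum_{k\ge1}2^{-k}\log\bigl(|\{j:2^{k-1}r<\Delta_j\le2^kr\}|+1\bigr).
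\]

\begin{main}\label{thC}
Suppose that $Q(Z,f)\le b$ almost surely for all $f\in F$, that the excess loss
class is $(1,B)$-Bernstein, and that $R$ is convex. Let $T\le2(b+B)$ and
$r=8(b+B)(\log M)/n$. Then for every $x>0$, with probability at least
$1-e^{-x}$,
\[
R(\aew)\le\min_{f\in F}R(f)+8(b+B)\frac{x+\psi(r)}n.
\]
Moreover,
\[
\E R(\aew)\le\min_{f\in F}R(f)+8(b+B)\frac{\psi(r)}n.
\]
Both bounds remain true when $\psi(r)$ is replaced by its first term.
\end{main}

Section \ref{sec:comments} compares the proofs with earlier ones. Section
\ref{sec:prelim} contains two facts about the binomial distribution, and
Sections \ref{sec:A}--\ref{sec:C} prove the three theorems. Apart from the
inequalities of Jensen and Markov, the only result used without proof is
Hoeffding's inequality for fair coins, and it is needed only for
Theorem~\ref{thB}. Logarithms are natural, and the constants are not optimized.

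\section{Comments}\label{sec:comments}

The plan of the lower bounds is that of \cite{LM}: take $Y=0$, and let slightly
worse functions overtake the oracle by chance. We make the oracle a
\emph{constant} function and its competitors fair coins. The empirical risk of
the oracle is then a deterministic threshold that can be placed anywhere, and
the only distribution to be studied is the symmetric binomial. This one example
replaces the two constructions of \cite{LM}.

For the first part of Theorem \ref{thA}, the proof in \cite{LM} writes the
expected excess risk as an integral involving the distribution function of a
weight. It cuts this integral into pieces, which are handled by changes of
variables, the Berry--Esseen theorem, a count of lattice points and a bound on
the largest binomial probability. We keep the last of these tools and apply it
directly to the gain from mixing the two functions, which becomes a geometric
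series. A half-integer threshold rules out ties, as oddness of $n$ does in
\cite{LM}. The second part follows the same reasoning as in \cite{LM,DRZ},
with the same binomial bound in place of a Gaussian estimate.

For Theorem \ref{thB}, the task is to separate the smallest empirical risk from
all the others. In \cite{LM} this is done by estimating a quantile of the
minimum and applying the Berry--Esseen theorem and a Cram\'er-type moderate
deviation expansion. We do not locate the minimum. We show that each competitor
is almost as likely to win by a margin as it is to win at all, and sum over the
competitors. This shifting device is known from the analysis of
perturbed-leader algorithms in online learning. In particular, Devroye, Lugosi
and Neu \cite{DLN} use it with ratios of binomial probabilities.

The proof of Theorem \ref{thC} in \cite{LM} combines the isomorphism theorem of
\cite{BM} with symmetrization, contraction, two dyadic decompositions and a
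fixed point estimate. For high temperatures, PAC-Bayesian arguments
\cite{Alq,Aud04,Cat07} give a bound of the kind found in Theorem
\ref{th:moment} below, as recalled in \cite{LM}. Our observation is that low
temperatures need no separate theory. A weight is at most $1$, so raising it to
a power in $(0,1]$ can only increase it, and this raises the temperature in
\eqref{eq:weight}. Taking such fractional powers is an old device (see, e.g.,
\cite{Gal}). The exponential moment bound that we derive from the Bernstein
condition is also standard; see \cite{MW,vE} for the use of such bounds in the
study of empirical risk minimization.

\section{Preliminary results on the binomial distribution}\label{sec:prelim}

Let $S$ be binomial with parameters $n$ and $1/2$, and let $p_k=\Pro[S=k]$ for
$k\in\Z$. By symmetry, $\Pro[S\le n/2]\ge1/2$. The first lemma is classical.

\begin{Lemma}\label{lem:atom}
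For every $k$, $p_k\le1/\sqrt n$.
\end{Lemma}

\begin{proof}
Let $m=\lceil n/2\rceil$. For either parity of $n$, the largest $p_k$ equals
$\binom{2m}m4^{-m}=\prod_{i=1}^m\frac{2i-1}{2i}$. Since
$(2i)^2\ge(2i-1)(2i+1)$, its square is at most
$\prod_{i=1}^m\frac{2i-1}{2i+1}=\frac1{2m+1}$.
\end{proof}

The second lemma bounds the cost of shifting a threshold. Put
$u=\sqrt{n\log n}$. For $n\ge10^4$,
\begin{equation}\label{eq:num}
3\sqrt n+1\le u\le n/32\qquad\text{and}\qquad 9\le\log n\le n^{1/4}.
\end{equation}

\begin{Lemma}\label{lem:shift}
Let $n\ge10^4$. For every integer $0\le d\le u$ and every real $t$,
\[
\Pro[S\le t-d]\ge e^{-10du/n}\,\Pro[S\le t]-n^{-2}.
\]
\end{Lemma}

\begin{proof}
For integers $i$ with $n/2-2u\le i\le n$, \eqref{eq:num} gives
\[
\frac{p_i}{p_{i-1}}=\frac{n-i+1}i\le1+\frac{4u+1}{n/2-2u}
\le1+\frac{10u}n\le e^{10u/n}.
\]
Hence $p_{k-d}\ge e^{-10du/n}p_k$ for all $k\ge n/2-u$. Sum this over
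$n/2-u\le k\le t$. By Hoeffding's inequality \cite{Hoe}, the omitted values of
$k$ have total mass at most $\Pro[S\le n/2-u]\le e^{-2u^2/n}=n^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{thA}}\label{sec:A}

We first describe the example used for both lower bounds. Given $M\ge2$ and
$0<a<n/2$, let $X=(\xi_2,\dots,\xi_M)$ be uniform on $\{0,1\}^{M-1}$, and set
\begin{equation}\label{eq:example}
Y=0,\qquad f_1(X)=\sqrt{a/n},\qquad f_j(X)=\xi_j\quad(2\le j\le M).
\end{equation}
All the functions and their quadratic losses take values in $[0,1]$. We have
$R(f_1)=a/n$, while each of $f_2,\dots,f_M$ has risk $1/2$ and excess risk
\[
\lambda=\frac12-\frac an>0.
\]
Write $S_j=nR_n(f_j)$. Then $S_1=a$, and $S_2,\dots,S_M$ are independent copies
of $S$.

Now let $n\ge400$, $M=2$ and $s=\sqrt n/10$. Choose $a\in\Z+\frac12$ with
$n/2-s-1<a\le n/2-s$, so that $\lambda\ge1/(10\sqrt n)$. Let
$w=\hat\theta_2=1/(1+e^{(S_2-a)/T})$. Expanding the square in the risk of
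$(1-w)f_1+wf_2$ gives
\begin{equation}\label{eq:excess}
R(\aew)-R(f_1)=\lambda w-w(1-w)\,\E\bigl(f_1(X)-f_2(X)\bigr)^2
\ge\lambda w-w(1-w).
\end{equation}
Consider the event $\Omega=\{S_2\le a-s\}$, on which $w\ge1/2$. The interval
$(a-s,n/2]$ contains at most $2s+2$ integers, so by Lemma \ref{lem:atom},
\[
\Pro[\Omega]\ge\frac12-\frac{2s+2}{\sqrt n}\ge\frac15.
\]

For the first part, let $T\le1/12$. By \eqref{eq:weight},
$w(1-w)\le e^{-|S_2-a|/T}$. Since $a$ is a half-integer, Lemma~\ref{lem:atom}
yields
\[
\E[w(1-w)]\le\frac2{\sqrt n}\sum_{k\ge0}e^{-(k+1/2)/T}
\le\frac{2e^{-6}}{(1-e^{-12})\sqrt n}\le\frac1{200\sqrt n}.
\]
On the other hand, $\lambda\E w\ge\lambda\Pro[\Omega]/2\ge1/(100\sqrt n)$.
Taking expectations in \eqref{eq:excess} proves the first part.

For the second part, let $T\le s/\log n$. On $\Omega$ we have
$1-w\le e^{-s/T}\le1/n\le\lambda/2$, so the right-hand side of
\eqref{eq:excess} is at least $\lambda w/2\ge\lambda/4\ge1/(40\sqrt n)$. \qed

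\section{Proof of Theorem \ref{thB}}\label{sec:B}

Let $n\ge10^4$ and $u=\sqrt{n\log n}$. We use the example \eqref{eq:example}
with
\[
M=\lceil u\rceil,\qquad a=n/2-\lfloor u/40\rfloor.
\]
By \eqref{eq:num}, $3\sqrt n+1\le M\le n$. We first show that one of the coins
beats every other element of the dictionary by a logarithmic margin.

\begin{Proposition}\label{prop:gap}
With probability at least $1-22(\log n)^{3/2}/\sqrt n$, there is $j\ge2$ such
that $S_k-S_j\ge2\log n$ for all $k\in\{1,\dots,M\}\setminus\{j\}$.
\end{Proposition}

\begin{proof}
Lemma \ref{lem:shift}, with $t=n/2$ and shift $\lfloor u/40\rfloor$, gives
$\Pro[S\le a]\ge\frac12n^{-1/4}-n^{-2}\ge\frac13n^{-1/4}$. Therefore
\[
\Pro[S_j>a\text{ for all }j\ge2]\le\exp\bigl(-(M-1)n^{-1/4}/3\bigr)
\le\exp(-n^{1/4})\le1/n.
\]
Outside this event, the minimum of $S_1,\dots,S_M$ is attained at some $j\ge2$.
Setting $m_j=\min_{k\ne j}S_k$, we obtain
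\[
\sum_{j=2}^M\Pro[S_j\le m_j]\ge1-\frac1n.
\]
Let $d=\lceil2\log n\rceil\le u$. The events $\{S_j\le m_j-d\}$ are disjoint, and
$S_j$ is independent of $m_j$. Applying Lemma \ref{lem:shift} conditionally on
$m_j$, with $t=m_j$, we get
\[
\Pro[\exists j\ge2:S_j\le m_j-d]
\ge e^{-10du/n}\sum_{j=2}^M\Pro[S_j\le m_j]-\frac M{n^2}
\ge1-\frac{10du+2}n.
\]
Finally, $10du+2\le22u\log n$ by \eqref{eq:num}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
On the event of Proposition \ref{prop:gap}, \eqref{eq:weight} shows that for
every $T\le1$,
\[
1-\hat\theta_j=\sum_{k\ne j}\hat\theta_k\le Mn^{-2/T}\le n^{-1/T}\le\frac1n.
\]
The functions in $F$ are non-negative, so $\aew\ge\hat\theta_jf_j\ge0$. As
$Y=0$, it follows that $R(\aew)\ge\hat\theta_j^{\,2}/2\ge1/2-1/n$. Since
$u\ge160$,
\[
R(\aew)-R(f_1)\ge\lambda-\frac1n=\frac{\lfloor u/40\rfloor-1}n
\ge\frac u{80n}\ge\frac1{80}\sqrt{\frac{\log M}n}.
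\]
The excess risk of $f_j$ is $\lambda$, which exceeds the same bound.
\end{proof}

\section{Proof of Theorem \ref{thC}}\label{sec:C}

The theorem follows from an exponential moment bound that holds at every
temperature.

\begin{Theorem}\label{th:moment}
Suppose that $|\cL_j(Z)|\le b$ almost surely for all $j$, that the excess loss
class is $(1,B)$-Bernstein, and that $R$ is convex. Then for all $T>0$ and
$K\ge\max\{T,b,2B\}$,
\[
\E\exp\Bigl(\frac n{4K}\bigl(R(\aew)-R(f_1)\bigr)\Bigr)
\le\sum_{j=1}^Me^{-n\Delta_j/(4K)}.
\]
\end{Theorem}

\begin{proof}
The inequality $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, and the Bernstein
condition give
\[
\E e^{-\cL_j(Z)/K}\le1-\frac{\Delta_j}K+\frac{B\Delta_j}{K^2}
\le e^{-\Delta_j/(2K)}.
\]
Since $\hat\theta_j\le1$ and $T/K\le1$, \eqref{eq:weight} with $k=1$ implies
\[
\hat\theta_j\le\hat\theta_j^{\,T/K}\le\prod_{i=1}^ne^{-\cL_j(Z_i)/K}.
\]
By independence, $\E\hat\theta_j\le e^{-n\Delta_j/(2K)}$. By the convexity of
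$R$ and of the exponential,
\[
\exp\Bigl(\frac n{4K}\bigl(R(\aew)-R(f_1)\bigr)\Bigr)
\le\sum_{j=1}^M\hat\theta_j\,e^{n\Delta_j/(4K)}.
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thC}]
The losses lie in $[0,b]$, so $|\cL_j(Z)|\le b$. Apply Theorem \ref{th:moment}
with $K=2(b+B)$, for which $r=4K(\log M)/n$, and let $N=|\{j:\Delta_j\le r\}|$.
Every term of the sum is at most $1$, and those with $\Delta_j>r$ are at most
$1/M$. Thus $V=\frac n{4K}(R(\aew)-R(f_1))$ satisfies $\E e^V\le N+1$. The
inequalities of Markov and Jensen give
\[
\Pro[V>x+\log(N+1)]\le e^{-x}\qquad\text{and}\qquad\E V\le\log(N+1).
\]
These are the two claims, because $\log(N+1)$ is the first term of $\psi(r)$
and the remaining terms are non-negative.
\end{proof}

\end{document}
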